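# Permutation Tests for Restricted Mean Survival Times When No Patient Benefits: A Sharp Censoring Threshold and the Cost of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

The studentized permutation test of Ditzhaus, Yu and Xu (2021) for restricted mean survival times (RMSTs) is asymptotically valid under independent censoring. Randomization alone makes it exact when the treatment has no effect. We determine how far the second guarantee can be extended to the hypothesis that the treatment prolongs no patient's life. Under this hypothesis, censoring times are unaffected by treatment but may depend on survival arbitrarily.

Assuming a positive probability of being at risk at the horizon $\tau$, we find the largest spurious Kaplan–Meier RMST gain for each censoring curve $G$ of the control group. It is zero if and only if $G(t-)/(\tau-t)$ is nondecreasing. Beyond this threshold, the studentized test can declare a harmful treatment beneficial with probability tending to one.

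For continuous hazard rates, a positive event rate and equal censoring, we then bound the local power that any valid test based on the observed times and statuses can guarantee. The bound amounts to an explicit sample size factor. This factor equals one up to the threshold and is unbounded over survival distributions beyond it. A permutation-based test with finite-sample validity attains the bound.

**Keywords:** bounded null hypothesis, dependent censoring, Kaplan–Meier estimator, permutation methods, restricted mean survival time.

## 1 Introduction

A recurring objection to replacements of the log-rank test is that some of them can favour a treatment that is worse than the control at all times (Freidlin and Korn, 2019). Magirr and Burman (2019) designed their weighted log-rank tests to exclude this. The restricted mean survival time (RMST) seems to need no such care, because a lower survival curve has a smaller area. For small trials, Horiguchi and Uno (2020) calibrated the RMST difference by permutation. Ditzhaus, Yu and Xu (2021) studentized it and obtained a test with two guarantees. Under independent censoring it is asymptotically valid and consistent. If the treatment changes neither survival nor censoring, it is exact at every sample size, by randomization alone.

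The second guarantee does not cover the conclusion usually drawn from a significant result, namely that the treatment helps. For this, the level must hold whenever no patient benefits. Caughey et al. (2023) showed that randomization tests with suitably monotone statistics are valid for such *bounded* null hypotheses. There are two obstacles to using their result here: (i) the Kaplan–Meier estimator is not monotone in the survival times (Oakes, 1993; Nishikawa and Tango, 2003), and (ii) studentization can itself destroy validity for ordered distributions (*Permutation Tests for Compatibility*, 2026).

Closest to our question, Jiménez et al. (2023) observed non-monotone scores for several survival tests under heavy early censoring. They noted that this need not inflate the type-I error when the survival curves are ordered. The randomization theory of Li and Small (2023) and D'Agostino McGowan et al. (2026) treats sharp hypotheses with the log-rank test. We know of no earlier result on the size of the possible RMST sign error or on the cost of excluding it.

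In this paper we determine both. We assume that patients remain at risk at the horizon $\tau$ with positive probability, and our null hypothesis leaves each patient's censoring time unchanged. We show that the sign of the limiting Kaplan–Meier RMST difference is reliable for all survival curves exactly when the censoring hazard is at most $1/(\tau-t)$, the hazard of the uniform distribution on $[0,\tau]$. For continuous hazard rates and a positive event rate, we find the best local power that a valid test can guarantee under equal censoring, and we construct a test that attains it. Up to the threshold, the stronger finite-sample guarantee costs neither local power nor consistency.

The results are stated in Section 2 and evaluated for specific distributions in Section 3. Section 4 discusses their scope. The appendix contains the proofs.

## 2 Methodology

Of $n=n_1+n_2$ patients, $n_1$ are drawn completely at random for treatment (group 1), and the others form the control group (group 2). In all limits, $n_i/n\to\kappa_i\in(0,1)$. We fix a horizon $\tau>0$ and a one-sided level $\alpha\in(0,1/2)$. A patient with survival time $T\ge0$ and censoring time $C\ge0$ provides the record

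$$
Z=(X,\delta),\qquad X=\min(T,C,\tau),\qquad \delta=\mathbf 1\{T\le C,\ T<\tau\}.
$$

A test is a possibly randomized function of the two samples of records. A rejection is a claim of benefit.

For a law $P$ of $Z$, let $y(t)=P(X\ge t)$, and let $\nu$ and $\nu^C$ be the subdistributions of $X$ on $\{\delta=1\}$ and $\{\delta=0\}$. We call $P$ *regular* if $y(\tau)>0$. Its Kaplan–Meier curves for survival and censoring are the product integrals

$$
S(t)=\prod_{[0,t]}\Bigl(1-\frac{\nu(\mathrm ds)}{y(s)}\Bigr),\qquad
G(t)=\prod_{[0,t]}\Bigl(1-\frac{\nu^C(\mathrm ds)}{y(s+)+\nu^C\{s\}}\Bigr)\qquad(t<\tau). \tag{1}
$$

We put $\mu(P)=\int_0^\tau S(t)\,\mathrm dt$ and $F=1-S$. The left-continuous versions are $S_-$ and $G_-$, with $S_-(0)=G_-(0)=1$. Whatever the true dependence between $T$ and $C$, a regular $P$ equals the law $P_{S,G}$ generated by independent times with these two curves (see Peterson, 1977). In particular, $y=S_-G_-$ and $\mathrm d\nu=G_-\,\mathrm dF$.

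Let $\widehat P_i$ be the empirical law of group $i$ and $\widehat\mu_i$ its Kaplan–Meier RMST. The studentized permutation method claims a benefit when its interval of level $1-2\alpha$ lies above zero:

$$
\varphi^\pi=\mathbf 1\{\sqrt n(\widehat\mu_1-\widehat\mu_2)>\widehat\sigma\,q^\pi_{1-2\alpha}\}.
$$

Here $\widehat\sigma^2$ is the plug-in variance estimator and $q^\pi_{1-2\alpha}$ is the permutation quantile of the absolute studentized statistic. We set $\varphi^\pi=0$ if no death is observed. For independent samples from regular $P_1,P_2$ with $\nu_1+\nu_2\ne0$, Ditzhaus et al. (2021) show that $\widehat\sigma$ has a finite positive limit and that

$$
\sqrt n\,\frac{\widehat\mu_1-\widehat\mu_2-\{\mu(P_1)-\mu(P_2)\}}{\widehat\sigma}\xrightarrow{d}N(0,1),\qquad q^\pi_{1-2\alpha}\xrightarrow{p}z_{1-\alpha}. \tag{2}
$$

Now give patient $j$ potential survival times $T_j^{(1)},T_j^{(2)}$ and censoring times $C_j^{(1)},C_j^{(2)}$ for the two groups. The hypothesis of *no benefit* is

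$$
\mathcal H_{\rm nb}:\quad T_j^{(1)}\le T_j^{(2)}\ \text{ and }\ C_j^{(1)}=C_j^{(2)}\quad\text{for all }j.
$$

We call a test *protected* if its rejection probability under the randomization is at most $\alpha$ for every fixed configuration in $\mathcal H_{\rm nb}$.

Shortening a life either leaves the record unchanged or turns it into a death that occurs no later. We therefore write

$$
(x',\delta')\preceq(x,\delta)\iff (x',\delta')=(x,\delta)\ \text{ or }\ (\delta'=1\text{ and }x'\le x).
$$

This is the order behind the test of Gehan (1965). We write $P_1\preceq P_2$ if there is a coupling with $Z_1\preceq Z_2$. These are exactly the pairs produced by independent, identically distributed patients under $\mathcal H_{\rm nb}$ (Appendix A). Hence every protected test satisfies

$$
E_{P_1,P_2}(\varphi)\le\alpha\quad\text{whenever }P_1\preceq P_2. \tag{3}
$$

Our lower bounds use only (3). A test also satisfies (3) if it has level $\alpha$ under $P_1=P_2$ and never withdraws a claim when a treated patient lives longer. The bounds therefore apply to all such monotone tests, even when independent censoring is taken for granted.

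### 2.1 The largest spurious benefit

For a partition $\Pi=\{0=t_0<\dots<t_k=\tau\}$ with cells $I_l=[t_l,t_{l+1})$, let $P^\Pi$ be obtained from $P$ by moving every observed death to the left end of its cell. Then $P^\Pi\preceq P$ and

$$
\mu(P^\Pi)=\sum_{l=0}^{k-1}|I_l|\prod_{j\le l}\Bigl(1-\frac{\nu(I_j)}{y(t_j)}\Bigr). \tag{4}
$$

An earlier death means more lost lifetime. However, it also receives less Kaplan–Meier weight, because it no longer stands in for the patients censored in between. The balance of these two effects is measured by

$$
\omega(G)=\sup_{0\le t\le s<\tau}\Bigl\{(\tau-s)-(\tau-t)\frac{G_-(s)}{G_-(t)}\Bigr\}\ \ge0 .
$$

**Theorem 1.**

*(i) For every regular $P$,*

$$
\mu^*(P):=\sup\{\mu(Q):Q\preceq P,\ Q\text{ regular}\}=\sup_\Pi\mu(P^\Pi).
$$

*(ii) If $P_1\preceq P_2$ are regular with censoring curves $G_1,G_2$, then*

$$
\mu(P_1)-\mu(P_2)\le\min\{\omega(G_1),\omega(G_2)\}.
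$$

*(iii) For every $G$ with $G_-(\tau)>0$, the supremum of $\mu^*(P_{S,G})-\mu(P_{S,G})$ over all $S$ with $S_-(\tau)>0$ equals $\omega(G)$.*

Part (ii) assumes no independence, and its right-hand side involves only the estimable curves (1). Clearly, $\omega(G)=0$ if and only if $G_-(t)/(\tau-t)$ is nondecreasing. For a continuous censoring hazard rate $\gamma$, this reads

$$
\gamma(t)(\tau-t)\le1\quad\text{for all }t\in[0,\tau]. \tag{5}
$$

**Corollary 1.**

*(i) If $P_1\preceq P_2$ are regular and $\omega(G_1)=0$ or $\omega(G_2)=0$, then $\limsup E_{P_1,P_2}(\varphi^\pi)\le\alpha$.*

*(ii) Let $G_-(\tau)>0$ and $0<d<\omega(G)$. There is a population in $\mathcal H_{\rm nb}$, with $C\sim G$ independent of $T^{(2)}$, whose laws are regular and satisfy $\mu(P_1)-\mu(P_2)>d$ and $E_{P_1,P_2}(\varphi^\pi)\to1$. Under independent censoring, the same pair of laws describes a true RMST gain exceeding $d$. Against this alternative, every protected test has power at most $\alpha$ for all $n$.*

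Theorem 1 also removes the non-monotonicity of the estimator itself.

**Corollary 2.** *Let $\widehat P$ be the empirical law of $n$ records. Among samples in which some patient reaches $\tau$, the estimator $\mu^*(\widehat P)$ never decreases when a patient lives longer. If the records are drawn from a regular $P_{S,G}$ with continuous $\gamma$ and (5) holds strictly, then $\mu^*(\widehat P)-\mu(\widehat P)=o_p(n^{-1/2})$.*

### 2.2 A power bound for all protected tests

For the local analysis we fix $P=P_{S,G}$ and assume:

**(L)** On $[0,\tau]$, the distributions $S$ and $G$ have continuous hazard rates $\lambda>0$ and $\gamma\ge0$.

Let $m(t)=\int_t^\tau S(s)\,\mathrm ds/S(t)$ be the restricted mean residual life. With $1/0=\infty$, define

$$
v=\int_0^\tau m^2\,\frac{S\lambda}{G}\,\mathrm dt,\qquad
v_*=v+\int_0^\tau\Bigl(m-\frac1\gamma\Bigr)_+^2\,\frac{S\gamma}{G}\,\mathrm dt. \tag{6}
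$$

A *local sequence* at $P$ consists of two-sample models with independent censoring in which group $i$ has hazard rates $\lambda\exp(u_{in}/\sqrt n)$ and $\gamma\exp(g_{in}/\sqrt n)$. The functions $u_{in},g_{in}$ are continuous and converge uniformly to *directions* $u_i,g_i$. We speak of *equal censoring* if $g_{1n}=g_{2n}$. The *effect* of the sequence is

$$
\Delta=\lim\sqrt n\,\{\mu(P_{1n})-\mu(P_{2n})\}=-\int_0^\tau(u_1-u_2)\,mS\lambda\,\mathrm dt. \tag{7}
$$

Along every local sequence, the studentized test has the limiting power

$$
\Phi\bigl(\Delta\sqrt{\kappa_1\kappa_2/v}-z_{1-\alpha}\bigr). \tag{8}
$$

A protected test cannot match this as soon as $m\gamma>1$ somewhere.

**Theorem 2.** *Assume (L) and let $\Delta>0$. Let $\varphi_n$ be protected tests or, more generally, tests with $\limsup_n\sup_{Q\preceq P}E_{Q,P}(\varphi_n)\le\alpha$.*

*(i) For every $\eta>0$, there is a local sequence with equal censoring and effect $\Delta$ along which*

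$$
\limsup E(\varphi_n)\le\Phi\bigl(\Delta\sqrt{\kappa_1\kappa_2/v_*}-z_{1-\alpha}\bigr)+\eta .
$$

*(ii) If $v_*>v$, there is a local sequence with unequal censoring and effect $\Delta$ along which $\limsup E(\varphi_n)\le\alpha$.*

Thus, to guarantee the same power for a given small RMST gain under equal censoring, the sample size must be multiplied by at least $v_*/v$.

### 2.3 A permutation method attaining the bound

The influence function of the Kaplan–Meier RMST, evaluated at a death, has slope $(1-m\gamma)/G$ in the time of death. We remove the negative part of this slope and use the score

$$
h(x,\delta)=\int_0^x\frac{\{1-m(t)\gamma(t)\}_+}{G(t)}\,\mathrm dt+(1-\delta)\,\frac{\min\{m(x),1/\gamma(x)\}}{G(x)}. \tag{9}
$$

This is an augmented inverse-probability-weighted score in the sense of Robins and Rotnitzky (1992), with a truncated augmentation term. It is nondecreasing for $\preceq$, whichever functions $m,\gamma\ge0$ and $G>0$ are inserted.

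Our test has two components. Let $n_2\ge2$, and choose integers $1\le r<n_2$ with $r\to\infty$ and $r/n\to0$.

*Score test.* Draw a pilot sample of $r$ control patients at random. Estimate $S$, $G$ and $m$ from its Kaplan–Meier curves, using left limits at $\tau$. Divide $[0,\tau]$ into $\lceil r^{1/4}\rceil$ equal bins, and estimate $\gamma$ on each bin by the decrease of $\log\widehat G$ divided by the bin length. Inserting these estimates in (9) gives $\widehat h$. If no pilot patient reaches $\tau$, put $\widehat h=0$. On the other $n-r$ patients, compute the upper-tail permutation $p$-value of the difference in mean scores. Let $\rho=1$ if it is at most $\alpha-\alpha/n$, and $\rho=0$ otherwise.

*Order test.* Let $\mathcal U$ consist of all sets $\{x\ge t\}$ and $\{\delta=0,\ s\le x\le t\}$. Put

$$
\chi=\mathbf 1\Bigl\{\sup_{U\in\mathcal U}\{\widehat P_1(U)-\widehat P_2(U)\}>x_n\Bigr\},\qquad
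x_n=\Bigl(\frac{n^2}{2n_1n_2^2}\log\frac{n(n+1)^2}{\alpha}\Bigr)^{1/2}.
$$

We use the studentized test when the data clearly contradict $P_1\preceq P_2$, and the score test otherwise:

$$
\varphi^*=\chi\,\varphi^\pi+(1-\chi)\,\rho .
$$

**Theorem 3.**

*(i) The test $\varphi^*$ is protected for all $n_1\ge1$ and $n_2\ge2$.*

*(ii) For fixed regular $P_1\not\preceq P_2$, we have $\varphi^*=\varphi^\pi$ with probability tending to one. Consequently, $\limsup E(\varphi^*)\le\alpha$ at every regular pair with $\mu(P_1)\le\mu(P_2)$. Moreover, $\varphi^*$ is consistent at every regular pair with $\mu(P_1)>\mu(P_2)$ at which any sequence of protected tests is consistent.*

*(iii) Assume (L). Along every local sequence with equal censoring,*

$$
E(\varphi^*)\to\Phi\bigl(\Delta\sqrt{\kappa_1\kappa_2/v_*}-z_{1-\alpha}\bigr).
$$

*If $v_*=v$, then $\varphi^*=\varphi^\pi$ with probability tending to one along all local sequences, including those with unequal censoring.*

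The factor $v_*/v$ is therefore exact, and (5) decides whether protection is free for all survival curves.

**Corollary 3.** *Let $G$ have a continuous hazard rate on $[0,\tau]$. If (5) holds, then $v_*=v$ for every $S$ satisfying (L), and $\varphi^*$ is consistent at every regular pair with $G_2=G$ and $\mu(P_1)>\mu(P_2)$. If (5) fails, then $v_*/v\to\infty$ for exponential survival times as their rate tends to zero.*

## 3 Numerical examples

All values below come from the formulas of Section 2, with $\tau=10$.

### 3.1 A trial with two cohorts

Half of the patients enter early and are followed up to $\tau$. The other half enter late and are censored at time 2. Under control, a patient of either cohort dies at time 3 with probability 0.6 and otherwise survives beyond $\tau$. Hence $\mu(P_2)=5.8$.

Suppose that the treatment is at first administered badly. In the early cohort it brings the deaths forward from time 3 to time 1, and in the late cohort it has no effect. The true RMST falls to 5.2. However, the limiting Kaplan–Meier curve of the treated group drops only once, by 0.3 at time 1, so $\mu(P_1)=7.3$. The permutation interval therefore concentrates at a gain of 1.5.

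### 3.2 Common censoring distributions

Uniform accrual gives censoring times that are uniform on an interval $[a,b]$. For $b>\tau$ we have $\omega(G)=0$.

In the simulations of Ditzhaus et al. (2021), condition (5) holds for the censoring distributions $\mathrm{Unif}[0,25]$, $\mathrm{Weib}(3,15)$ and $\mathrm{Weib}(3,18)$. It fails for their early-dropout distribution $\mathrm{Weib}(0.5,40)$, where $t=0$ and $s=0.5$ give $\omega(G)>0.55$.

For exponential censoring with rate $\gamma$, we have $\omega(G)=0$ if $\gamma\tau\le1$, and otherwise

$$
\omega(G)=\tau-\frac{1+\log(\gamma\tau)}{\gamma}.
$$

Take $\gamma=0.2$ and exponential survival with rate $\lambda=0.2$, $0.05$ or $0.02$. The sample size factors $v_*/v$ are then $1$, $1.16$ and $1.69$. In the first case $\mu(P)=4.32$, whereas $\Pi=\{0,10\}$ gives $\mu(P^\Pi)=5.09$. Thus a large harmful effect can reverse the sign even at a law where protection costs no local power.

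## 4 Discussion and remarks

Our results are compatible with the theorems of Ditzhaus et al. (2021). If both potential survival times are independent of censoring, the Kaplan–Meier estimators are consistent and no sign reversal occurs in the limit. What we have determined is how much of a claim of benefit can rest on randomization alone.

Three restrictions should be kept in mind. First, the finite-sample guarantee requires censoring times that are unaffected by treatment. For unequal independent censoring, $\varphi^*$ retains pointwise asymptotic validity. Second, the lower bounds concern tests based on $(X,\delta)$. They do not cover tests that also use covariates or the potential censoring times of deceased patients. Third, Theorem 2 bounds the power that can be guaranteed for a given RMST gain, so more power remains possible in particular directions.

The test $\varphi^*$ was built to show that the bound is sharp. We have not studied its small-sample power, which will depend on the pilot size.

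## Appendix A: The order on observed laws

Under $\mathcal H_{\rm nb}$, a patient's two potential records satisfy $Z_1\preceq Z_2$. Conversely, given $Z_1\preceq Z_2$, take $C=X_2$, and put $T^{(i)}=X_i$ if $\delta_i=1$ and $T^{(i)}=\tau+1$ otherwise. These times reproduce both records and satisfy $T^{(1)}\le T^{(2)}$. Averaging the definition of protection over such patients gives (3).

**Proposition 1.** *We have $P_1\preceq P_2$ if and only if $P_1(U)\le P_2(U)$ for all $U\in\mathcal U$.*

*Proof.* The indicator of each $U\in\mathcal U$ is nondecreasing for $\preceq$, which gives necessity.

Conversely, the inequalities for intervals imply $\nu_1^C\le\nu_2^C$ as measures. Couple the censored part of $P_1$ identically with the same part of $P_2$. The two remainders have equal mass, and the first consists of deaths only. The inequalities for $\{x\ge t\}$ show that $X$ is stochastically smaller under the first remainder. A quantile coupling of the remainders completes the construction. ∎

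## Appendix B: Proof of Theorem 1

### B.1 Part (i)

Since $P^\Pi\preceq P$ is regular, it suffices to bound $\mu(Q)$ for a regular $Q\preceq P$. Let $Z'\preceq Z$ be a coupling of $Q$ and $P$.

*Step 1: restoring the censored records.* Replace $Z'$ by $Z$ whenever $\delta=0$. This decreases the death subdistribution of $Q$ as a measure and increases its at-risk function. By (1), it does not decrease $\mu(Q)$. We may thus assume that $Q$ and $P$ have the same censored part $\nu^C$.

*Step 2: discretization.* For any regular law and any cell,

$$
\nu(I_l)=\int_{I_l}G_-\,\mathrm dF\le G_-(t_l)\{S_-(t_l)-S_-(t_{l+1})\}.
$$

Hence the product in the $l$th term of (4) is at least $S_-(t_{l+1})$. Applied to $Q$, this gives $\mu(Q^\Pi)\ge\mu(Q)-\max_l|I_l|$. Since the mesh can be arbitrarily small, it remains to find, for each fixed $\Pi$, a partition $\Pi'\subseteq\Pi$ with $\mu(Q^\Pi)\le\mu(P^{\Pi'})$.

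*Step 3: moving mass.* Put $d_l=\nu(I_l)$, where $\nu$ belongs to $P$. Consider the vectors $e=(e_0,\dots,e_{k-1})\ge0$ with

$$
\sum_{j<l}e_j\ge\sum_{j<l}d_j\quad(l\le k),\qquad\text{with equality for }l=k. \tag{10}
$$

Let $Q_e$ have censored part $\nu^C$ and death mass $e_l$ at $t_l$. The law $Q^\Pi$ is of this form, and

$$
\mu(Q_e)=\sum_l|I_l|\prod_{j\le l}\Bigl(1-\frac{e_j}{y_j}\Bigr),\qquad y_j=\nu^C[t_j,\tau]+\sum_{i\ge j}e_i .
$$

Call an index $b$ *loose* if $e_b>0$ and (10) is strict at $l=b$. For a loose $b$, there is a largest $a<b$ with $e_a>0$. Replace $(e_a,e_b)$ by $(e_a-x,e_b+x)$. Since $e_j=0$ for $a<j<b$, the constraints are preserved for

$$
-e_b\le x\le\min\Bigl\{e_a,\ \sum_{j<b}(e_j-d_j)\Bigr\}.
$$

Only the factors with indices $a$ and $b$ change. They become $(y_a-e_a+x)/y_a$ and $(y_b-e_b)/(y_b+x)$. The RMST therefore has the form

$$
K_0+K_1x+K_2\,\frac{y_a-e_a+x}{y_b+x},\qquad K_2\ge0 .
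$$

This is convex in $x$, because $y_a-e_a\ge y_b$ and $y_b+x\ge y(\tau)>0$. So we can move to an endpoint of the interval without decreasing the RMST.

At an endpoint, either the support of $e$ shrinks, or the support is unchanged and $b$ is no longer loose. In the second case, no other index changes its status. After finitely many moves, no loose index remains.

Let $b_1<\dots<b_p$ be the final support and put $b_{p+1}=k$. Equality in (10) at these indices gives $d_j=0$ for $j<b_1$ and $e_{b_i}=\sum_{b_i\le j<b_{i+1}}d_j$. Thus $Q_e=P^{\Pi'}$ with $\Pi'=\{0,t_{b_1},\dots,t_{b_p},\tau\}$. ∎

### B.2 Parts (ii) and (iii)

Fix a regular $P=P_{S,G}$ and a partition $\Pi$. Define $R_k=0$ and

$$
R_l=\Bigl(1-\frac{\nu(I_l)}{y(t_l)}\Bigr)(|I_l|+R_{l+1}).
$$

Then $R_0=\mu(P^\Pi)$ and $|I_l|+R_{l+1}\le\tau-t_l$. Writing $s_l=S_-(t_l)$, we have

$$
s_l\Bigl(1-\frac{\nu(I_l)}{y(t_l)}\Bigr)=s_{l+1}+\int_{I_l}\Bigl(1-\frac{G_-(s)}{G_-(t_l)}\Bigr)\mathrm dF(s)
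$$

and

$$
\int_{I_l}S(s)\,\mathrm ds=|I_l|\,s_{l+1}+\int_{I_l}(s-t_l)\,\mathrm dF(s).
$$

Consequently,

$$
\begin{aligned}
s_lR_l-s_{l+1}R_{l+1}-\int_{I_l}S(s)\,\mathrm ds
&=\int_{I_l}\Bigl\{(|I_l|+R_{l+1})\Bigl(1-\frac{G_-(s)}{G_-(t_l)}\Bigr)-(s-t_l)\Bigr\}\mathrm dF(s)\\
&\le\omega(G)\,(s_l-s_{l+1}).
\end{aligned}
$$

Summation over $l$ yields $\mu(P^\Pi)-\mu(P)\le\omega(G)$. Together with part (i), this proves $\mu(P_1)-\mu(P_2)\le\omega(G_2)$.

For the bound by $\omega(G_1)$, take a coupling $Z_1\preceq Z_2$. Put $Z_3=(X_2,1)$ if $\delta_1=1$ and $X_2<\tau$, and $Z_3=Z_2$ otherwise. Its law satisfies $P_1\preceq P_3$, $y_3=y_2$ and $\nu_3\ge\nu_2$, so $\mu(P_3)\le\mu(P_2)$.

On $[0,\tau)$ we also have $\nu_3^C=\nu_1^C$ and $y_3\ge y_1$. By (1), the censoring hazard measure of $P_3$ is at most that of $P_1$, and hence $\omega(G_3)\le\omega(G_1)$. The bound already proved gives

$$
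\mu(P_1)\le\mu(P_3)+\omega(G_3)\le\mu(P_2)+\omega(G_1).
$$

For (iii), fix $t\le s<\tau$. Let $T=s$ with probability $q<1$ and $T>\tau$ otherwise. For $\Pi=\{0,t,\tau\}$, formula (4) gives

$$
\mu(P^\Pi)-\mu(P)=q\Bigl\{(\tau-s)-(\tau-t)\frac{G_-(s)}{G_-(t)}\Bigr\}.
$$

Let $q\uparrow1$ and take the supremum over $t$ and $s$. The matching upper bound is part (ii). ∎

## Appendix C: Counting process notation and local limits

Assume (L). Unless stated otherwise, integrals run over $[0,\tau]$ and expectations refer to $P$. For one record, let

$$
Y(t)=\mathbf 1\{X\ge t\},\quad N(t)=\mathbf 1\{X\le t,\ \delta=1\},\quad N^C(t)=\mathbf 1\{X\le t,\ X<\tau,\ \delta=0\}.
$$

The martingales given by $\mathrm dM=\mathrm dN-Y\lambda\,\mathrm dt$ and $\mathrm dM^C=\mathrm dN^C-Y\gamma\,\mathrm dt$ are orthogonal. Thus $\ell(u,g)=\int u\,\mathrm dM+\int g\,\mathrm dM^C$ is centered, and

$$
E\{\ell(u,g)\,\ell(\tilde u,\tilde g)\}=\int(u\tilde u\lambda+g\tilde g\gamma)\,y\,\mathrm dt. \tag{11}
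$$

Differentiation gives the identity

$$
(m/G)'=\{(\lambda+\gamma)m-1\}/G. \tag{12}
$$

Along a local sequence, $S_{in}(t)=S(t)\{1-n^{-1/2}\int_0^tu_i\lambda\,\mathrm ds\}+o(n^{-1/2})$ uniformly in $t$. Fubini's theorem then yields (7).

The log-likelihood ratio of one record from group $i$ with respect to $P$ is

$$
n^{-1/2}\int u_{in}\,\mathrm dN-\int Y\lambda\,(e^{u_{in}/\sqrt n}-1)\,\mathrm dt
$$

plus the analogous censoring term. By Taylor expansion and the law of large numbers, the log-likelihood ratio of all data, under $(P,P)$, equals

$$
n^{-1/2}\sum_{i,j}\ell(u_i,g_i)(Z_{ij})-\frac12\sum_i\kappa_iE\{\ell(u_i,g_i)^2\}+o_p(1).
$$

Hence local sequences and $(P,P)$ are mutually contiguous. We use two consequences of Le Cam's lemmas (van der Vaart, 1998, Chapters 6 and 15).

First, consider two local sequences with directions $(u_i,g_i)$ and $(\tilde u_i,\tilde g_i)$. Under the first, the log-likelihood ratio of the second to the first is asymptotically $N(-J/2,J)$, where

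$$
J=\sum_i\kappa_iE\{\ell(\tilde u_i-u_i,\tilde g_i-g_i)^2\}. \tag{13}
$$

By the Neyman–Pearson lemma, tests with asymptotic level $\alpha$ along the first sequence have asymptotic power at most $\Phi(\sqrt J-z_{1-\alpha})$ along the second.

Second, let $W_n(f)=\sqrt n\int f\,\mathrm d(\widehat P_1-\widehat P_2)$. For continuous $b$, Le Cam's third lemma and (11) show that, along any local sequence,

$$
W_n\{-\ell(m/G,b)\}\xrightarrow{d}N\Bigl(\Delta-\int b\,(g_1-g_2)\gamma y\,\mathrm dt,\ \frac{v+\int b^2\gamma y\,\mathrm dt}{\kappa_1\kappa_2}\Bigr). \tag{14}
$$

The Kaplan–Meier estimator is asymptotically linear, uniformly in $t$, with influence function $-S(t)\int_0^t\mathrm dM/y$ (Andersen et al., 1993, Section IV.3). Integration over $t$ gives the influence function $-\ell(m/G,0)$ for the RMST, so that $\widehat\sigma^2\to v/(\kappa_1\kappa_2)$ under $(P,P)$. By (2),

$$
\varphi^\pi=\mathbf 1\Bigl\{W_n\{-\ell(m/G,0)\}>z_{1-\alpha}\sqrt{v/(\kappa_1\kappa_2)}\Bigr\} \tag{15}
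$$

with probability tending to one under $(P,P)$. By contiguity, the same holds along local sequences. Now (8) follows from (14).

## Appendix D: Proof of Theorem 2

Let $w\ge0$ be continuously differentiable with $w(0)=w(\tau)=0$. For small $\varepsilon>0$, let $Q_\varepsilon$ have the same censored part as $P$ and the positive death density $\lambda y+\varepsilon w'$. The total death mass is unchanged, and the death mass in $[0,t]$ grows by $\varepsilon w(t)$. A quantile coupling of the deaths shows that $Q_\varepsilon\preceq P$.

The at-risk function of $Q_\varepsilon$ is $y-\varepsilon w$. Its hazard rates for death and censoring are therefore

$$
\frac{\lambda y+\varepsilon w'}{y-\varepsilon w}\qquad\text{and}\qquad\frac{\gamma y}{y-\varepsilon w}.
$$

Put $b=w/y$ and $u=w'/(\lambda y)+b$. For $\theta>0$, the pairs $(Q_{\theta/\sqrt n},P)$ form a local sequence with directions

$$
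(u_1,g_1)=\theta\,(u,b),\qquad(u_2,g_2)=(0,0). \tag{16}
$$

By assumption, $\varphi_n$ has asymptotic level $\alpha$ along this sequence. By (7), integration by parts and (12), its effect is $\theta D$, where

$$
D=-\int(w'+\lambda w)\,\frac mG\,\mathrm dt=\int w\,\frac{m\gamma-1}{G}\,\mathrm dt .
$$

If $v_*>v$, then $m\gamma>1$ on some interval, so $w$ can be chosen with $D>0$. Taking $\theta=\Delta/D$ proves (ii).

For (i), we compare (16) with the equal-censoring sequence whose directions are

$$
(\tilde u_1,\tilde g_1)=\theta\,(u-\kappa_2m/G,\ \kappa_1b),\qquad(\tilde u_2,\tilde g_2)=\theta\,(\kappa_1m/G,\ \kappa_1b).
$$

By (7), its effect is $\theta(v+D)$. Its directions differ from (16) by $-\theta\kappa_2(m/G,b)$ in group 1 and by $\theta\kappa_1(m/G,b)$ in group 2. With $B=\int w^2\gamma/y\,\mathrm dt$, formula (13) gives

$$
J=\theta^2\kappa_1\kappa_2\,(v+B).
$$

If $v+D>0$, choose $\theta=\Delta/(v+D)$. The effect is then $\Delta$, and the asymptotic power is at most

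$$
\Phi\Bigl(\Delta\,\frac{\sqrt{\kappa_1\kappa_2(v+B)}}{v+D}-z_{1-\alpha}\Bigr). \tag{17}
$$

The bounded nonnegative function $w_*=S\,(m-1/\gamma)_+$ is an $L^2[0,\tau]$-limit of admissible functions $w$. Both $D$ and $B$ are continuous in this norm, and both equal $v_*-v$ at $w_*$. Hence (17) comes arbitrarily close to $\Phi(\Delta\sqrt{\kappa_1\kappa_2/v_*}-z_{1-\alpha})$. ∎

## Appendix E: Proof of Theorem 3

*Part (i).* Fix a configuration in $\mathcal H_{\rm nb}$. Replacing each treated record by the same patient's control record can only increase the statistic of the order test. After this replacement the $n$ records are fixed, and $\mathcal U$ picks out at most $(n+1)^2$ subsets of them. If $\bar P$ denotes their empirical law, then

$$
\widehat P_1(U)-\widehat P_2(U)=\frac n{n_2}\{\widehat P_1(U)-\bar P(U)\}.
$$

For sampling without replacement, the probability that $\widehat P_1(U)-\bar P(U)$ exceeds $x>0$ is at most $\exp(-2n_1x^2)$ (Hoeffding, 1963). A union bound gives

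$$
E(\chi)\le(n+1)^2\exp(-2n_1n_2^2x_n^2/n^2)=\alpha/n .
$$

For $\rho$ we use the argument of Caughey et al. (2023). Condition on the identities of the pilot patients. Then $\widehat h$ is fixed, and the assignment of the other patients is uniformly distributed. Let $V(a)$ be the difference in mean scores that would be observed under assignment $a$. Let $\widetilde V(a)$ be the difference obtained by relabelling the observed scores according to $a$.

Since $\widehat h$ is monotone, each patient's observed score is at least the score under treatment and at most the score under control. Hence $\widetilde V(a)\ge V(a)$ for all $a$, with equality at the realized assignment $a_0$. The permutation $p$-value is thus at least the proportion of assignments with $V(a)\ge V(a_0)$. This proportion is a valid $p$-value, since $V$ is a fixed function and $a_0$ is uniform. Therefore $E(\rho)\le\alpha-\alpha/n$, and $E(\varphi^*)\le E(\chi)+E(\rho)\le\alpha$.

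*Part (ii).* If $P_1\not\preceq P_2$, Proposition 1 provides $U\in\mathcal U$ with $P_1(U)>P_2(U)$. As $x_n\to0$, we have $\chi=1$ with probability tending to one. The statements on level and consistency then follow from (2). If $P_1\preceq P_2$, then (3) bounds the rejection probability of every protected test by $\alpha$.

*Part (iii).* We first identify the score. By (12) and $m(\tau)=0$,

$$
\ell(m/G,m/G)=\frac{m(X)}{G(X)}-\int_0^X\frac{(\lambda+\gamma)m}{G}\,\mathrm dt=\mu(P)-\int_0^X\frac{\mathrm dt}{G}.
$$

Put $a=\min(m,1/\gamma)/G$. Since $a(\tau)=0$, definition (9) reads $h=\int_0^X\mathrm dt/G+\int a\,\mathrm dM^C$. Combining the two expressions gives

$$
h=\mu(P)-\ell(m/G,b_*),\qquad b_*=(m-1/\gamma)_+/G. \tag{18}
$$

By (11), the variance of $h$ is $v_*$.

Now work under $(P,P)$, where $E(\chi)\le\alpha/n$. The pilot Kaplan–Meier curves have uniform error $O_p(r^{-1/2})$. The uniform error of $\widehat\gamma$ is therefore at most $O_p(r^{-1/4})$ plus the largest oscillation of $\gamma$ over a bin, and so tends to zero in probability. As $\min(m,1/\gamma)=m/\max(1,m\gamma)$ is continuous in $(m,\gamma)$, it follows that $\|\widehat h-h\|_\infty\to0$ in probability.

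Let $\widehat W_n$ be $\sqrt n$ times the difference in mean scores used by $\rho$. Given the pilot, the contribution of $\widehat h-h$ to $\widehat W_n$ is centered and has variance $O(\|\widehat h-h\|_\infty^2)$. Omitting the pilot changes $W_n(h)$ by a centered term with variance

$$
n\,v_*\{(n_2-r)^{-1}-n_2^{-1}\}\to0.
$$

Thus $\widehat W_n=W_n(h)+o_p(1)$.

The scores are uniformly bounded in probability, and their empirical variance tends to $v_*>0$. By the permutation central limit theorem (Hájek, 1961), the permutation law of $\widehat W_n$ converges in probability to $N\{0,v_*/(\kappa_1\kappa_2)\}$. Hence, with probability tending to one,

$$
\varphi^*=\mathbf 1\Bigl\{W_n(h)>z_{1-\alpha}\sqrt{v_*/(\kappa_1\kappa_2)}\Bigr\}.
$$

Contiguity extends this to all local sequences. For $g_1=g_2$, the stated power follows from (18) and (14). If $v_*=v$, then $b_*=0$ and the last display coincides with (15). ∎

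## Appendix F: Proof of Corollaries 1–3

*Corollary 1.* Part (i) follows from Theorem 1(ii) and (2).

For (ii), Theorem 1 provides $S$ and $\Pi$ such that $P_2=P_{S,G}$ and $P_1=P_2^\Pi$ satisfy $\mu(P_1)-\mu(P_2)>d$. Take independent $T^{(2)}\sim S$ and $C\sim G$. Obtain $T^{(1)}$ by rounding $T^{(2)}$ down to $\Pi$ when $T^{(2)}\le C$ and $T^{(2)}<\tau$, and leave it unchanged otherwise. This population lies in $\mathcal H_{\rm nb}$ and has the laws $P_1,P_2$. Now (2) gives $E(\varphi^\pi)\to1$. The remaining claims follow from the representation $P_1=P_{S_1,G_1}$ and from (3). ∎

*Corollary 2.* The order on laws is transitive by Proposition 1, so $\mu^*$ is monotone by its definition. Theorem 1(ii), applied to the empirical law, gives

$$
0\le\mu^*(\widehat P)-\mu(\widehat P)\le\omega(\widehat G).
$$

Let $f(t,s)$ and $\widehat f(t,s)$ be the expressions inside the suprema that define $\omega(G)$ and $\omega(\widehat G)$. By continuity, $\gamma(t)(\tau-t)\le1-\eta$ for some $\eta>0$. The derivative of $(\tau-t)/G(t)$ is then at most $-\eta$, so

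$$
f(t,s)\le-\eta\,G(\tau)\,(s-t).
$$

The process $\sqrt n(\widehat G-G)$ converges weakly to a process with continuous paths (Andersen et al., 1993, Section IV.3). Hence $\widehat f-f$ is uniformly $O_p(n^{-1/2})$, and it is uniformly $o_p(n^{-1/2})$ on $\{s-t\le n^{-1/4}\}$. Outside this set, $\widehat f<0$ everywhere with probability tending to one. Therefore $\omega(\widehat G)=o_p(n^{-1/2})$. ∎

*Corollary 3.* Under (5), the inequality $m(t)\le\tau-t$ gives $m\gamma\le1$, so $v_*=v$. By Theorem 1(ii), $\mu(P_1)>\mu(P_2)$ then implies $P_1\not\preceq P_2$, and Theorem 3(ii) gives consistency.

If (5) fails, let the exponential rate $\lambda$ tend to zero. Then $v\le\lambda\tau^3/G(\tau)\to0$, while dominated convergence gives

$$
v_*-v\to\int_0^\tau\Bigl(\tau-t-\frac1{\gamma(t)}\Bigr)_+^2\frac{\gamma(t)}{G(t)}\,\mathrm dt>0 .
$$

Hence $v_*/v\to\infty$. ∎
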